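# On Learning with Dissimilarity Functions from Few Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many random examples are needed to build a large margin classifier from a good dissimilarity function. Wang, Yang and Feng showed that, for an $(\varepsilon,\gamma,B)$-good function, $O(B^2\gamma^{-2}\ln(1/\delta))$ pairs of examples give decision stumps whose combination has margin $\gamma/B$. We let each example take part in many stumps, and prove a bound that depends on how much a stump reveals about its two examples. The bound applies to every good dissimilarity function, allows any margin below $2\gamma$, and at margin $\gamma$ is optimal up to a constant factor in all its parameters. For the Euclidean distance and bounded densities on a bounded domain, the number of examples is linear in $1/\gamma$ in every fixed dimension. We also show that no weighting of independent pairs achieves a linear rate under our condition: nearly $1/\gamma^2$ of them may be necessary.

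## 1. Introduction

Objects such as images and sequences are often easier to compare than to describe by features. A classifier for such data stores some labeled examples, called prototypes, and compares a new object with them. Its memory and the number of dissimilarities it evaluates are both determined by the number of prototypes.

Balcan and Blum (2006) gave conditions on a normalized similarity function under which random prototypes support an accurate linear classifier. Wang, Yang and Feng (2007) developed a theory that uses only the order of the dissimilarities. Their base classifier is a stump that asks whether an object is closer to a positive or to a negative prototype. Their main theorem combines $O(B^2\gamma^{-2}\ln(1/\delta))$ independent stumps and obtains margin $\gamma/B$. Here $\gamma$ is the advantage of a random stump after the classes are reweighted, and $B$ limits the reweighting.

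Later results in this line keep the factor $\gamma^{-2}$. Kar and Jain (2011) allowed other transfer functions in place of the sign. Balcan, Blum and Srebro (2008) replaced weights by a random set of "reasonable" points. Applied to stumps, their argument gives a margin of order $\gamma$ from $O(B\gamma^{-2}\ln(1/\delta))$ pairs, or from $O(\sqrt B\gamma^{-2}\ln(1/\delta))$ examples if these may be paired again. We take the last bound as the one to beat.

Finite dimension is known to help a little. In $\mathbb R^k$ with the Euclidean distance the stumps are halfspaces, and the discrepancy bound of Matoušek (1995) shows that $O(\gamma^{-2+2/(k+1)})$ carefully chosen ones suffice. Alon et al. (2023) proved that weighted votes of halfspaces need this exponent in general, and obtained $\tilde O(1/\gamma)$ base classifiers by giving up voting. Optimizing positive weights on independent samples also improves on plain averaging under spectral assumptions (Hayakawa, 2026; Neumayer et al., 2026).

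In this paper we use the fact that $n$ examples of each class define $n^2$ stumps. The DBoost algorithm of Wang et al. already treats all of them as candidates. These stumps are dependent, and their plain average generally fluctuates by order $n^{-1/2}$, as an average of $n$ stumps does. We show that nonnegative weights can cancel this fluctuation when many different pairs give nearly the same stump. For the Euclidean distance with bounded densities on a bounded domain, what remains has order $1/n$. The number of prototypes then drops from order $\gamma^{-2}$ to order $\gamma^{-1}$, while the classifier is still a vote of stumps.

Section 2.1 fixes the notation. Section 2.2 proves the main theorem, and Section 2.3 proves two lower bounds. Section 3 concludes.

## 2. Theory

### 2.1. Notations

A dissimilarity is a measurable function $d:X\times X\to[0,\infty)$. Examples $(x,y)$, with $y\in\{-1,1\}$, follow a distribution $P$ whose class conditional distributions are $P_+$ and $P_-$. We put $\mathrm{sgn}(t)=1$ for $t>0$ and $\mathrm{sgn}(t)=-1$ for $t\le0$. A positive prototype $a$ and a negative prototype $b$ define the stump
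$$h_{a,b}(x)=\mathrm{sgn}[d(x,b)-d(x,a)].$$

A *sample of size $n$* consists of $x'_1,\dots,x'_n\sim P_+$ and $x''_1,\dots,x''_n\sim P_-$, all independent. Its stumps are $h_{ij}=h_{x'_i,x''_j}$. We write $\ell=\ln(1/\delta)$ and $\|Z\|_q=(E|Z|^q)^{1/q}$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

We use three known inequalities, each valid for $q\ge2$.

**(I)** (Boucheron et al., 2005, Theorem 2.) Let $Z$ be a bounded function of independent variables, and let $Z^{(t)}$ be its value when the $t$-th variable is replaced by an independent copy. Put $V(Z)=\sum_tE'(Z-Z^{(t)})_+^2$, where $E'$ averages over the copies. Then
$$\|(Z-EZ)_+\|_q\le\sqrt{3q\,\|V(Z)\|_{q/2}}.$$
If $Z\ge0$ and $V(Z)\le bZ$, this gives $\|Z\|_q\le EZ+\sqrt{3qb\|Z\|_q}$, and hence
$$\|Z\|_q\le 2EZ+3qb.\tag{1}$$

**(II)** (Bernstein's inequality.) Independent centered variables with $|Z_t|\le b$ satisfy
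$$\Big\|\sum Z_t\Big\|_q\le C\Big(\sqrt{q\sum EZ_t^2}+qb\Big).$$

**(III)** (Bonami's inequality.) A homogeneous multilinear polynomial $Z$ of degree two in independent uniform signs satisfies $\|Z\|_q\le(q-1)\|Z\|_2$.

For (II) and (III) see Boucheron et al. (2013).

### 2.2. Sufficient Conditions for Learning from Few Prototypes

We first recall the definition and the theorem to be improved.

**Definition 1** (Wang et al., 2007) *A dissimilarity $d$ is $(\varepsilon,\gamma,B)$-good if there are distributions $\tilde P_+\le\sqrt B\,P_+$ and $\tilde P_-\le\sqrt B\,P_-$ such that, outside a set of $P$-mass at most $\varepsilon$, every example $(x,y)$ satisfies*
$$\Pr_{x'\sim\tilde P_y,\ x''\sim\tilde P_{-y}}\big(d(x,x')<d(x,x'')\big)\ge 1/2+\gamma.\tag{2}$$

We allow equality in the bound on the density ratios, which only enlarges the class of good functions. From now on $a\sim\tilde P_+$ and $b\sim\tilde P_-$ are independent. For either label, (2) implies
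$$y\,E\,h_{a,b}(x)\ge2\gamma.\tag{3}$$

**Theorem 2** (Wang et al., 2007, Theorem 5) *Let $d$ be $(\varepsilon,\gamma,B)$-good and $n\ge4B^2\ell/\gamma^2$. With probability at least $1-\delta$, some convex combination $f$ of $h_{11},\dots,h_{nn}$ satisfies $P(yf(x)\le\gamma/B)\le\varepsilon+\delta$.*

A Euclidean stump depends on its pair only through the bisecting hyperplane, and the hyperplane does not determine either prototype. The next definition measures this effect for an arbitrary dissimilarity.

**Definition 3** *A good dissimilarity, with its distributions $\tilde P_\pm$, is $(\kappa,\zeta)$-redundant if there is a measurable function $S=S(a,b)$, called the summary, whose law $\mu$ satisfies the following.*

1. *The laws of $(a,S)$ and $(b,S)$ have densities $u$ and $v$ with respect to $\tilde P_+\times\mu$ and $\tilde P_-\times\mu$, and*
$$\iint u^2\,d\tilde P_+d\mu\le\kappa,\qquad \iint v^2\,d\tilde P_-d\mu\le\kappa.$$
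2. *For every $x$, we have $E\,\mathrm{Var}(h_{a,b}(x)\mid S)\le\zeta$.*

Thus $\kappa-1$ bounds the $\chi^2$-information that the summary carries about either prototype, and $\zeta$ bounds the part of the stump that the summary misses. Strictly increasing transformations of $d$ change neither number.

A constant summary shows that **every good dissimilarity is $(1,1)$-redundant**. So the definition excludes no problem covered by Theorem 2.

The following criterion is convenient.

**(D)** *Suppose that the conditional law of $S$ given $a$, and its conditional law given $b$, are always at most one fixed measure $\lambda$ of total mass $\kappa$. Then condition 1 holds.*

Indeed, $(a,S)$ then has a density $p\le1$ with respect to $\tilde P_+\times\lambda$. With $\bar p=\int p\,d\tilde P_+$ we have $d\mu=\bar p\,d\lambda$ and $u=p/\bar p$. Therefore
$$\iint u^2d\tilde P_+d\mu=\int_{\bar p>0}\frac{\int p^2d\tilde P_+}{\bar p}\,d\lambda\le\kappa,$$
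and likewise for $v$. In particular, a summary with at most $\kappa$ values satisfies condition 1.

**Proposition 4** *Let $d$ be a strictly increasing function of the Euclidean distance on $\mathbb R^k$, and suppose it is $(\varepsilon,\gamma,B)$-good. Suppose that each of $P_\pm$ has Lebesgue density at most $\rho$ on a fixed ball of volume $W$, and mass at most $\tau$ outside it. Then $d$ is $(\kappa,\zeta)$-redundant with*
$$\kappa=1+k2^{k+1}\sqrt B\rho W,\qquad\zeta=2\sqrt B\,\tau.$$

**Proof:** Let the ball have center $0$ and radius $R$. If $a$ and $b$ are distinct points of the ball, put $S=(\theta,t)$, where
$$\theta=\frac{a-b}{|a-b|},\qquad t=\frac{\langle\theta,a+b\rangle}2.$$
In this case $h_{a,b}(x)=\mathrm{sgn}(\langle\theta,x\rangle-t)$ is determined by $S$. Otherwise put $S=*$. This has probability at most $2\sqrt B\tau$, so condition 2 holds.

Fix $a$ in the ball and write $b=a-r\theta$ with $r\le2R$. Then $t=\langle\theta,a\rangle-r/2$, so $db=2r^{k-1}\,dt\,d\theta$. Hence the law of $S$ given any $a$ is at most a unit mass at $*$ plus the measure $2\sqrt B\rho(2R)^{k-1}dt\,d\theta$ on $|t|\le R$. The same holds given $b$. The unit sphere has area $kW/R^k$, so the total mass is $\kappa$. Now apply (D). □

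The property is stable under perturbation. Suppose $d$ is $(\kappa,0)$-redundant and $d'$ is good with the same $\tilde P_\pm$. If, at every $x$, their stumps disagree with probability at most $\zeta/4$, then the same summary shows that $d'$ is $(\kappa,\zeta)$-redundant.

Our main result is the following.

**Theorem 5** *Let $d$ be $(\varepsilon,\gamma,B)$-good and $(\kappa,\zeta)$-redundant. Let $0<\Delta\le2\gamma$, $0<\delta\le1/2$, and*
$$n\ \ge\ C\sqrt B\left(\frac{\zeta\,\ell}{\Delta^2}+\frac{\sqrt{\kappa\ell}+\ell}{\Delta}\right).\tag{4}$$
*With probability at least $1-\delta$ over a sample of size $n$, there is a convex combination $f$ of the stumps $h_{ij}$ such that*
$$P\big(yf(x)\le2\gamma-\Delta\big)\le\varepsilon+\delta.$$
*Moreover, $f$ can be taken to be the average of $T=\lceil8\Delta^{-2}\ln(2/\delta)\rceil$ of these stumps, with repetitions allowed.*

With $\Delta=\gamma$ and $(\kappa,\zeta)=(1,1)$, this gives margin $\gamma$ from $O(\sqrt B\ell/\gamma^2)$ examples, the benchmark from the introduction. The new content is that the quadratic term is multiplied by $\zeta$, which can be zero.

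The proof rests on the decomposition of Hoeffding (1948). When $\zeta=0$, the first order error of an average over all pairs is the integral of the stump against a random function $\xi$ of the summary. This function does not depend on $x$, so one set of weights can cancel it for every $x$. We split the prototypes into two blocks and let each block cancel the error of the other.

Weights built from a sample's own mixture density appear in Veach and Guibas (1995) and in Delyon and Portier (2016). Exchanging the roles of two blocks is the cross-fitting device of Schick (1986).

To keep the weights nonnegative we must clip $\xi$. The first lemma shows that this costs little, provided the clipped function is centered again. Let $\psi(t)=\max\{-1/2,\min\{t,1/2\}\}$.

**Lemma 6** *Let $w_1,\dots,w_{2m}$ be independent random probability densities with respect to a probability measure $\mu$. Suppose $Ew_t(s)=1$ for almost every $s$, and $E\int w_t^2d\mu\le\kappa$. Define, pointwise in $s$,*
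$$\xi=\frac1m\sum_{t=1}^{2m}w_t-2,\qquad\bar\xi=\psi(\xi)-E\psi(\xi).$$
*Then $|\bar\xi|\le1$. For every $q\ge2$ and every fixed function $g$ with $|g|\le1$,*
$$\Big\|\int\bar\xi^2d\mu\Big\|_q\le C\,\frac{\kappa+q}m,\qquad\Big\|\int g(\xi-\bar\xi)\,d\mu\Big\|_q\le C\,\frac{\sqrt{q(\kappa+q)}}m.\tag{5}$$

**Proof:** All integrals are with respect to $\mu$, and $w_t'$ denotes an independent copy of $w_t$. We have $E\xi=0$, $\int|\xi|\le4$, $E\int\xi^2\le2\kappa/m$, and
$$\sum_tE'(w_t+w'_t)=m(\xi+4).\tag{6}$$

Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'=\psi$. It equals $t^2/2$ for $|t|\le1/2$ and $|t|/2-1/8$ elsewhere. Checking these ranges gives
$$\psi(t)^2\le2\phi(t)\le t^2,\qquad\psi(t)^2(t+4)\le9\phi(t).\tag{7}$$

Put $H=\int\phi(\xi)$, so that $EH\le\kappa/m$. By convexity,
$$H-H^{(t)}\le \frac1m\int\psi(\xi)(w_t-w'_t).$$
Since $w_t$ and $w'_t$ are probability densities, Jensen's inequality gives
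$$(H-H^{(t)})_+^2\le\frac2{m^2}\int\psi(\xi)^2(w_t+w'_t).$$
By (6) and (7), $V(H)\le18H/m$. Thus (1) yields $\|H\|_q\le C(\kappa+q)/m$. Since $\int\bar\xi^2\le4H+4EH$, the first bound in (5) follows.

Next put
$$Y_t=\frac1m\int_{w_t>m/4}w_t,\qquad Y=\sum_tY_t.$$
Then $0\le Y_t\le1/m$ and $EY_t\le4\kappa/m^2$. Hence $EY\le8\kappa/m$ and $V(Y)\le\sum Y_t^2\le Y/m$. Again (1) gives $\|Y\|_q\le C(\kappa+q)/m$.

Finally let $Z=\int g\,(\xi-\psi(\xi))$. Since $E\xi=0$, the second integral in (5) equals $Z-EZ$. The function $t-\psi(t)$ is 1-Lipschitz and vanishes on $[-1/2,1/2]$. So replacing $w_t$ by $w'_t$ changes the integrand by at most $|w_t-w'_t|/m$, and leaves it unchanged wherever $|\xi|\le1/4$ and $\max\{w_t,w'_t\}\le m/4$. Therefore
$$|Z-Z^{(t)}|\le\frac2m,\qquad|Z-Z^{(t)}|\le\frac1m\int_{|\xi|>1/4}(w_t+w'_t)+Y_t+Y'_t,$$
where $Y_t'$ is defined from $w_t'$.

Multiply these two bounds, apply $E'$, and sum over $t$. On the set $|\xi|>1/4$ we have $16\psi(\xi)^2\ge1$, so (6) and (7) give
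$$\sum_tE'(Z-Z^{(t)})^2\le\frac2m\,(144H+Y+EY).$$
The left side bounds both $V(Z)$ and $V(-Z)$. Applying (I) to $Z$ and to $-Z$ proves the second bound. □

**Lemma 7** *Let $S$ satisfy condition 1 of Definition 3. Draw $a_1,\dots,a_{2m}\sim\tilde P_+$ and $b_1,\dots,b_{2m}\sim\tilde P_-$ independently. There are weights $\beta_{ij}\ge0$, depending on these points, with the following property. For every $q\ge2$ and every fixed function $F(a,b)$ with $|F|\le1$ and $E\,\mathrm{Var}(F\mid S)\le\zeta$,*
$$\Big\|\sum_{i,j}\beta_{ij}F(a_i,b_j)-EF\Big\|_q\le C\left(\sqrt{\frac{q\zeta}m}+\frac{\sqrt{q(\kappa+q)}}m\right).\tag{8}$$

**Proof:** Block 1 consists of the points with index at most $m$, and block 2 of the others. The $2m$ functions $u(a_i,\cdot)$ and $v(b_j,\cdot)$ of a block satisfy the hypotheses of Lemma 6. Call the resulting functions $\xi_1,\bar\xi_1$ for block 1 and $\xi_2,\bar\xi_2$ for block 2. Define
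$$\beta_{ij}=\frac1{2m^2}\begin{cases}1-\bar\xi_2(S(a_i,b_j))&i,j\le m,\\ 1-\bar\xi_1(S(a_i,b_j))&i,j>m,\\ 0&\text{otherwise.}\end{cases}$$
These weights are nonnegative and do not depend on $F$.

Let $g(s)=E[F\mid S=s]$. Condition on block 2 and put $K=(1-\bar\xi_2(S))F$, so that $|K|\le2$. Write $K_+(a)=E_bK(a,b)$, $K_-(b)=E_aK(a,b)$ and $K_0=E_{a,b}K(a,b)$. Then
$$\frac1{m^2}\sum_{i,j\le m}K(a_i,b_j)=K_0+L(K)+D,\tag{9}$$
where
$$L(K)=\frac1m\sum_{i\le m}(K_+(a_i)-K_0)+\frac1m\sum_{j\le m}(K_-(b_j)-K_0),$$
and $D$ is the average of $K^\circ=K-K_+-K_-+K_0$ over the pairs of block 1.

*The second order term.* The function $K^\circ$ is bounded by 8 and has mean zero in each variable. Symmetrize first in the $a_i$ and then in the $b_j$, with independent uniform signs $\sigma_i,\sigma'_j$. Applying (III) conditionally on the points gives
$$\|D\|_q\le\frac4{m^2}\Big\|\sum_{i,j\le m}\sigma_i\sigma'_jK^\circ(a_i,b_j)\Big\|_q\le\frac{32q}m.$$

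*The mean and the first order term.* Write $K=g(S)+G$, where
$$G=(1-\bar\xi_2(S))(F-g(S))-\bar\xi_2(S)g(S).$$
The first term of $G$ has conditional mean zero given $S$. Hence
$$K_0=EF-\int g\bar\xi_2\,d\mu,\qquad E_{a,b}G^2\le4\zeta+\int\bar\xi_2^2\,d\mu.$$
By the definition of $u$ and $v$, we have $L(g(S))=\int g\xi_1\,d\mu$ almost surely.

Also $|G|=|K-g(S)|\le3$. By (II), the conditional $L^q$ norm of $L(G)$ is at most $C(\sqrt{qE_{a,b}G^2/m}+q/m)$. Taking the $L^q$ norm over block 2 and using the first bound in (5), we find that $\|L(G)\|_q$ is at most the right side of (8).

*The cancellation.* We have shown that (9) equals
$$EF+\int g(\xi_1-\bar\xi_2)\,d\mu+R_1,$$
where $R_1=L(G)+D$ obeys the bound in (8). The same holds with the blocks exchanged, with a remainder $R_2$. Averaging the two identities and regrouping gives
$$\sum_{i,j}\beta_{ij}F(a_i,b_j)-EF=\frac12\sum_{r=1}^2\Big(\int g(\xi_r-\bar\xi_r)\,d\mu+R_r\Big).$$
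The second bound in (5) finishes the proof. □

**Proof of Theorem 5:** Put $q=2\ln(4/\delta)$, so that $2\le q\le6\ell$. Choose an integer $m\ge2q$, of order $\zeta\ell/\Delta^2+(\sqrt{\kappa\ell}+\ell)/\Delta$, for which the right side of (8) is at most $\Delta/(4e)$. By (4) we may assume $n\ge4\sqrt B\,m$.

We first thin the sample, as in Balcan et al. (2008). Keep each example $x$ of class $y$ independently with probability $B^{-1/2}(d\tilde P_y/dP_y)(x)$. The number kept in each class is binomial with mean $n/\sqrt B\ge4m$. By the Chernoff bound, both numbers are at least $2m$ except with probability $2e^{-m/2}\le\delta^2/8$. Given which indices are kept, the kept examples are independent with laws $\tilde P_\pm$. Apply Lemma 7 to the first $2m$ of each class.

Put $A(x)=\sum\beta_{ij}h_{a_i,b_j}(x)$ and $A_0=\sum\beta_{ij}$. Use (8) with $F(a,b)=h_{a,b}(x)$ for a fixed $x$, and with $F=1$. By Markov's inequality for the $q$-th moment, each of the events
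$$|A(x)-Eh_{a,b}(x)|>\Delta/4,\qquad|A_0-1|>\Delta/4$$
has probability at most $e^{-q}=\delta^2/16$.

Following Balcan and Blum (2006), average the first probability over $x$ and apply Markov's inequality again. Except with probability $\delta/8$, the first event holds only on a set of $x$ of $P$-mass at most $\delta/2$.

The three failure probabilities add up to less than $\delta$. Suppose none of the failures occurs. Then $f_0=A/A_0$ is a convex combination of stumps, and
$$|f_0-A|=|f_0|\,|1-A_0|\le\Delta/4.$$
By (3), we have $yf_0(x)\ge2\gamma-\Delta/2$ outside a set of mass $\varepsilon+\delta/2$.

Finally, as in Schapire et al. (1998), draw $T$ stumps independently according to the weights of $f_0$, and let $f$ be their average. For each $(x,y)$, Hoeffding's inequality shows that $yf(x)\le yf_0(x)-\Delta/2$ has probability at most $e^{-T\Delta^2/8}\le\delta/2$. So for some draw this happens on a set of mass at most $\delta/2$, and that $f$ has the required property. The existence of such an $f$ depends only on the sample, and not on the coins used for thinning. □

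Taking $\tau=0$ in Proposition 4 and $\Delta=\gamma$ in Theorem 5 gives the linear rate.

**Corollary 8** *Let the Euclidean distance be $(\varepsilon,\gamma,B)$-good for a problem whose class densities are at most $\rho$ and are supported in a ball of volume $W$ in $\mathbb R^k$. If $\delta\le1/2$ and*
$$n\ge\frac C\gamma\Big(B^{3/4}\sqrt{k2^k\rho W\ell}+B^{1/2}\ell\Big),$$
*then with probability at least $1-\delta$ some convex combination $f$ of the $h_{ij}$ satisfies $P(yf(x)\le\gamma)\le\varepsilon+\delta$.*

Mahalanobis distances reduce to this case by a linear change of variables. For fixed Gaussian classes, take $\tau=\gamma/\sqrt B$ and a ball of radius $O(\sqrt{\ln(B/\gamma)})$. The bound is then linear in $1/\gamma$ up to logarithmic factors.

### 2.3. Discussion of the Sufficient Conditions

We first show that all three terms of (4) are needed when $\Delta=\gamma$. This remains true if we ask for no margin and allow any classifier based on the sampled prototypes. The example uses base classifiers with independent errors, an idea familiar from Freund (1995).

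**Proposition 9** *Let $B\ge4$, $0<\gamma\le1/2$, $0<\delta\le1/100$, $0\le\zeta\le1$ and $3\le\kappa\le\ell/\gamma^2$. There is a problem with a $(0,\gamma,B)$-good, $(\kappa,\zeta)$-redundant dissimilarity such that the following holds whenever*
$$n\le\frac{\sqrt B}{2000}\left(\frac{\zeta\ell}{\gamma^2}+\frac{\sqrt{\kappa\ell}+\ell}\gamma\right).$$
*With probability greater than $\delta$, every function $f$ of the dissimilarities from $x$ to the sample satisfies $P(yf(x)\le0)>\delta$.*

For $\kappa>\ell/\gamma^2$, the example with $\kappa=\ell/\gamma^2$ still applies, and it matches the upper bound obtained from the constant summary.

**Proof:** The construction has parameters $p\in(0,1]$ and $M\ge1$. There is one negative prototype $o$, which carries all the mass of $\tilde P_-$. Under $\tilde P_+$, there are informative prototypes $1,\dots,M$ of mass $p/M$ each, and two blank prototypes $e_+,e_-$ of mass $(1-p)/2$ each.

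The remaining instances are test points $x\in\{-1,1\}^M$. For test points $x,x'$ set
$$d(x,o)=2,\quad d(x,j)=2-x_j,\quad d(x,e_\pm)=2\mp1,\quad d(x,x')=4.$$
When the first argument is a prototype, let $d$ be 0 on the prototypes of its own class and 1 elsewhere.

The labels are equally likely, and $P_y=B^{-1/2}\tilde P_y+(1-B^{-1/2})Q_y$. Here $Q_y$ is a distribution, chosen below, on the test points that satisfy
$$\frac yM\sum_jx_j\ge\frac{2\gamma}p.\tag{10}$$

At a test point there are no ties between prototypes of different classes, and the mean vote is $(p/M)\sum_jx_j$. At a prototype the probability in (2) is 1. So $d$ is $(0,\gamma,B)$-good. The summary $S=a$ shows that $d$ is $(M+2,0)$-redundant. Merging the informative prototypes into one value shows that it is also $(3,p)$-redundant.

On test points, $f$ depends only on the coordinates $x_j$ whose prototypes were sampled. Let $J$ be their number, so that $EJ\le np/\sqrt B$.

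*First choice.* Let $M=1$ and $p=2\gamma$, and let $Q_y$ be the unit mass at $x=y$. If $J=0$, the error is at least $1/4$. This has probability
$$(1-2\gamma/\sqrt B)^n\ge e^{-4\gamma n/\sqrt B},$$
which exceeds $\delta$ when $n<\sqrt B\ell/(4\gamma)$.

*Second choice.* Let $p\ge6\gamma$, $\eta=\gamma/p$ and $M=\lceil\ell/\eta^2\rceil$. Let $Q_y^0$ have independent coordinates of mean $4y\eta$, and let $Q_y$ be $Q_y^0$ conditioned on (10). By Hoeffding's inequality, the conditioning removes mass at most $e^{-2\eta^2M}\le\delta^2$.

Suppose $n\le\sqrt B\,p\ell/(256\gamma^2)$. By Markov's inequality, $J\le\ell/(64\eta^2)$ with probability at least $3/4$. In that event, the laws $\pi_\pm$ of the $J$ observed coordinates under $Q^0_\pm$ satisfy, by the Cauchy–Schwarz inequality,
$$\sum\min\{\pi_+,\pi_-\}\ge\tfrac12\Big(\sum\sqrt{\pi_+\pi_-}\Big)^2=\tfrac12(1-16\eta^2)^J\ge\tfrac12e^{-32\eta^2J}\ge\tfrac12\sqrt\delta.$$
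Hence every $f$ has error at least $\frac14(\frac12\sqrt\delta-2\delta^2)>\delta$.

It remains to select the parameters. Put $t_1=\zeta\ell/\gamma^2$, $t_2=\sqrt{\kappa\ell}/\gamma$ and $t_3=\ell/\gamma$.

- If $\max\{t_1,t_2\}\le12t_3$, use the first choice.
- Otherwise, if $t_1\ge t_2$, use the second choice with $p=\zeta$. It covers $n\le\sqrt B\,t_1/256$.
- In the remaining case, use the second choice with $p=\frac\gamma2\sqrt{\kappa/\ell}\in[6\gamma,1]$. Then $M+2=\lceil\kappa/4\rceil+2\le\kappa$, and it covers $n\le\sqrt B\,t_2/512$.

In each case the range covered includes all $n\le\sqrt B(t_1+t_2+t_3)/2000$. □

Theorem 5 selects from all $n^2$ stumps of the sample, whereas Theorem 2 uses only the $n$ independent ones. One may ask whether better weights on the independent stumps would already give the linear rate. They would not, even for two uniform classes separated by a hyperplane.

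**Proposition 10** *Fix $k\ge4$. For every sufficiently small $\gamma$ there is a problem on the unit sphere of $\mathbb R^{k+1}$ for which the Euclidean distance is $(0,\gamma,1)$-good and $(2^{k+2},0)$-redundant, and which has the following property. Let $I$ be a fixed nonempty set of index pairs with*
$$|I|\le c_k\,\gamma^{-2+20/(k+9)}.$$
*With probability at least $1/2$, every linear combination $f$ of the stumps $h_{ij}$, $(i,j)\in I$, satisfies $P(yf(x)\le0)>\gamma^3$.*

Take $\delta=\gamma^3$ in this problem. Theorem 5 needs $n=O_k(\gamma^{-1}\ln(1/\gamma))$, while independent pairs need $n\ge c_k\gamma^{-2+20/(k+9)}$. Taking $I$ to be all pairs shows further that the exponent 1 is within $10/(k+9)$ of the best possible here.

**Proof:** Constants in this proof depend on $k$. Write points as $x=(x^\circ,t_x)$ with $x^\circ\in\mathbb R^k$. The labels are equally likely, and $P_y=\tilde P_y$ is uniform on $\{yt_x\ge t_0\}$, where $t_0=C_0\gamma$ for a large constant $C_0$. For small $\gamma$ we have $t_0\le1/4$, and each $P_y$ is at most four times the uniform distribution.

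*Goodness.* By symmetry it suffices to consider a positive $x$. Write $b$ as the mirror image, in the equator, of an independent copy $a'$ of $a$. Then $x$ is closer to $a$ exactly when
$$Y+t_x(t_a+t_{a'})>0,\qquad Y=\langle x^\circ,a^\circ-a'^\circ\rangle.$$
Given the two heights, $Y$ is symmetric. So this event has probability $\frac12+\frac12\Pr(|Y|<t_x(t_a+t_{a'}))$.

Both heights are at least $1/2$ with probability at least $c$. Given this, $Y$ is a difference of two independent identically distributed variables in $[-1,1]$. Cover this range by at most $3/t_x$ disjoint half-open intervals of length $t_x$. The two variables fall in the same interval with probability at least $t_x/3$. Hence the advantage is at least $ct_0$, which is at least $\gamma$ if $C_0$ is large.

*Redundancy.* The stump is $\mathrm{sgn}\langle x,S\rangle$ with $S=(a-b)/|a-b|$. Fix $a$, and first let $b$ be uniform on the sphere. The angle $\varphi$ between $S$ and $a$ is half the angle between $-b$ and $a$. So the density of $S$ relative to the uniform distribution is
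$$\frac{2\sin^{k-1}(2\varphi)}{\sin^{k-1}\varphi}\le2^k$$
for $\varphi<\pi/2$, and zero elsewhere. For $b\sim P_-$ the density is therefore at most $2^{k+2}$. The same holds with $b$ fixed, and (D) applies.

*Separation of the normals.* Let $N=|I|$. Let $\theta_1,\dots,\theta_N$ be the summaries of the pairs in $I$, and put $\nu_i=\theta_i^\circ/|\theta_i^\circ|$. Of two distinct pairs, the second contains an example that the first does not. Condition on all other examples and use the density bound just proved. This gives
$$\Pr(|\theta_i^\circ|<r)\le Cr^k,\qquad\Pr(\sin\angle(\nu_i,\nu_j)<r)\le Cr^{k-1}\quad(i\ne j).$$
With $r=cN^{-2/(k-1)}\le1$, the probability that none of these events occurs is at least $1/2$. Fix such a sample.

Suppose that $f(x)=\sum\alpha_i\,\mathrm{sgn}\langle x,\theta_i\rangle$ has error at most $\gamma^3$. Then $\alpha\ne0$, and we may assume $\sum\alpha_i^2=1$. Let $z$ be uniform on the unit sphere of $\mathbb R^k$, and consider the restriction of $f$ to the equator,
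$$f_0(z)=\sum\alpha_i\,\mathrm{sgn}\langle z,\nu_i\rangle.$$
We estimate $Ef_0^2$ from both sides.

*Lower estimate.* We use positive definiteness, in the spirit of Alexander (1990). The standard formula for the correlation of two hemispheres gives
$$Ef_0^2=\frac2\pi\sum_{i,j}\alpha_i\alpha_j\arcsin\langle\nu_i,\nu_j\rangle=\sum_{l\text{ odd}}c_l\sum_{i,j}\alpha_i\alpha_j\langle\nu_i,\nu_j\rangle^l,$$
where $c_l\ge c\,l^{-3/2}$. Each inner sum is nonnegative, being the squared norm of $\sum\alpha_i\nu_i^{\otimes l}$.

For $i\ne j$ we have $|\langle\nu_i,\nu_j\rangle|\le e^{-r^2/2}$. So for $l\ge2r^{-2}\ln(2N)$ the off-diagonal powers have absolute value at most $1/(2N)$, and the inner sum is at least $1/2$. Therefore
$$Ef_0^2\ge\frac{cr}{\sqrt{\ln(2N)}}\ge cr^2.\tag{11}$$

*Upper estimate.* Heights in $[t_0,2t_0]$ have $P_+$-probability at least $c\gamma$. So for some $t$ in this interval, both points $x_\pm(z)=(\sqrt{1-t^2}\,z,\pm t)$ are classified correctly, except on a set of $z$ of probability at most $C\gamma^2$. On the exceptional set we use $f_0^2\le N$.

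Put $w=4t_0/r$ and $A_i=\{z:|\langle z,\nu_i\rangle|\le w\}$. Outside $A_i$, the $i$-th stump takes the value $\mathrm{sgn}\langle z,\nu_i\rangle$ at both $x_\pm(z)$. Hence
$$|f(x_\pm(z))-f_0(z)|\le D(z):=2\sum_i|\alpha_i|\,\mathbf 1_{A_i}(z).$$
When $f(x_+(z))>0>f(x_-(z))$, it follows that $|f_0(z)|\le D(z)$.

Since $k\ge4$, the projections of $z$ on a line and on a plane have bounded densities. So $\Pr(A_i)\le Cw$, and $\Pr(A_i\cap A_j)\le Cw^2/r$ for $i\ne j$. Consequently
$$Ef_0^2\le C\Big(w+\frac{Nw^2}r+N\gamma^2\Big)\le C\Big(\frac\gamma r+\frac{N\gamma^2}{r^3}\Big).\tag{12}$$

By (11) and (12), either $r^3\le C\gamma$ or $r^5\le CN\gamma^2$. The first alternative gives $N\ge c\gamma^{-(k-1)/6}$, and the second gives $N\ge c\gamma^{-2(k-1)/(k+9)}$. As $k\ge4$, both imply $N\ge c\gamma^{-2+20/(k+9)}$. This contradicts the hypothesis when $c_k$ is small enough. □

## 3. Conclusion and Discussion

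We have determined, up to a constant factor, the worst case number of random prototypes needed for a good dissimilarity function of given redundancy. The usual cost $1/\gamma^2$ is incurred only for the part of a stump that its summary misses. For the Euclidean distance with bounded densities on a bounded domain, this part vanishes, and order $1/\gamma$ prototypes give margin $\gamma$. Proposition 10 shows that using each prototype in many stumps is essential to the linear rate in Theorem 5.

Like the theorem it improves, Theorem 5 asserts that a good combination exists. The weights in the proof depend on $\tilde P_\pm$, so a learner must select the combination on a separate training set, whose size we have not counted. The constant in Corollary 8 grows exponentially with the dimension, and we do not know whether this growth is necessary for the Euclidean distance. We also do not know whether the linear rate extends to smooth dissimilarities whose bisectors are curved.
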